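# Dogleg and subspace steps can fail in trust region affine scaling algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust region affine scaling algorithm of Monteiro and Wang solves nondegenerate linearly constrained convex programs when its subproblems are solved almost exactly. We show that this guarantee does not extend to the dogleg step. For every maximal radius in $(0,1)$, the dogleg version with exact Hessians converges to a nonoptimal point of a strictly convex quadratic program in four variables, from an open set of starting points. For nondegenerate strictly convex quadratic programs, three is the smallest dimension in which it can fail. In contrast, truncated conjugate gradient and Lanczos steps retain the guarantee for bounded positive semidefinite model Hessians, however few inner iterations are made. Finally, for every fixed $\ell$, adding the Newton direction to the Krylov subspace of order $\ell$ destroys the guarantee on a strictly convex quadratic program in $\ell+37$ variables. For $\ell=1$, this result covers two-dimensional subspace minimization and the double dogleg step.

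*Keywords:* Affine scaling algorithm; Trust region method; Dogleg step; Krylov subspace; Counterexample

## 1. Introduction

The affine scaling (AS) method of Dikin [9] moves from an interior point of a polyhedron to a better point of an inscribed ellipsoid. For nonlinear objectives it has two classical forms. The first order form searches along the scaled steepest descent direction; see Gonzaga and Carlos [11] and Tseng, Bomze and Schachinger [20]. The second order form minimizes a quadratic model over the ellipsoid; see Ye and Tse [23], Bonnans and Pola [3] and Tseng [19].

Monteiro and Wang [14] let a trust region strategy choose the radius. Their Theorem 3.14 states that every accumulation point satisfies the first order optimality conditions. It assumes a convex or concave objective, a bounded level set, primal nondegeneracy and bounded semidefinite model Hessians. It also requires each step to minimize the model exactly over an ellipsoid of nearly the prescribed radius.

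Unconstrained trust region methods need much less. It suffices to do as well as the Cauchy step [15], and two families of inexpensive steps are based on this fact.

- The first uses a Krylov subspace. It includes the truncated conjugate gradient (CG) step of Steihaug [17] and Toint [18], and the Lanczos step of Gould, Lucidi, Roma and Toint [12].
- The second uses the Newton direction. It includes the dogleg step of Powell [16], the double dogleg step of Dennis and Mei [8], and the two-dimensional subspace step of Byrd, Schnabel and Shultz [5].

With Dikin's ellipsoids, the usual Cauchy decrease argument gives complementarity but does not control the signs of the multipliers. Coleman and Li [7] impose a separate decrease condition for dual feasibility. For bound constraints, their scaling [6] depends on the signs of the gradient, and subspace and dogleg steps have been used with scalings of that kind [2,4].

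These works leave open whether the standard steps actually fail with Dikin's ellipsoids, and we know of no earlier example in which they do. The best known failures of related methods have other causes. They are Wolfe's zigzagging example for a gradient method [22], Mascarenhas's degenerate linear program for long AS steps [13], and the example of Wächter and Biegler with nonlinear constraints [21].

We show that the two families behave in opposite ways. Consider

$$
\min_{x\ge0}\ \tfrac12\left[(x_1-x_2-x_3-1)^2+(x_2+1)^2+(x_3+1)^2+(x_4-1)^2\right]. \tag{1}
$$

Its solution $(1,0,0,1)$ is unique and strictly complementary. Yet for every radius in $(0,1)$, the dogleg version with the exact Hessian converges to $(0,0,0,1)$ from an open set of starting points. No step is ever rejected.

This is an instance of a general result for nondegenerate strictly convex quadratic programs (Theorem 4.3). Suppose that a variable is negative at the Newton point but positive at the solution, and let $\bar x$ be the best feasible point at which that variable is zero. Then $\bar x$ attracts an open set, provided that it is not a vertex, it has at least two other zero coordinates, and all its zero coordinates have nonzero multipliers. In this class of problems, failure from some starting point is possible in dimension three and impossible in lower dimension (Theorem 4.5).

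Krylov steps of any order are safe under the assumptions of Ref. [14] when the models are convex (Theorem 3.2). Adding the Newton direction to the subspace can only improve the model decrease at a given point. Nevertheless, for each fixed order it causes failure on a suitable quadratic program (Theorem 5.2).

The mechanism is the same in all the examples. Near a face, at least every second Krylov step is much shorter than the radius. The Newton direction spends the unused radius on decreasing a tiny variable that ought to increase. That variable then vanishes so fast that the scaled gradient never detects it. The alternation is related to the two-cycles of optimal gradient methods found by Akaike [1] and Forsythe [10].

Section 2 describes the algorithm and the steps. Section 3 treats Krylov steps, Section 4 the dogleg step, and Section 5 larger subspaces containing the Newton direction.

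We write $\|\cdot\|$ for the Euclidean norm and $X=\operatorname{diag}(x)$. For an index set $B$, $x_B$ is a subvector and $A_B$ is a column submatrix. A superscript $+$ marks a quantity at the next iterate. The letters $c,C$ denote positive constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

## 2. Description of the algorithm and preliminary results

This section defines the steps and records what follows from Cauchy decrease alone. The problem is

$$
\text{minimize } f(x)\quad\text{subject to}\quad x\in\mathcal P=\{x\in\mathbb R^n\mid Ax=b,\ x\ge0\}, \tag{2}
$$

where $A\in\mathbb R^{m\times n}$. We allow $m=0$; such a problem can be given an equality constraint by appending a variable fixed at $1$. Let $\mathcal P^0=\{x\in\mathcal P\mid x>0\}$. The following assumptions are in force throughout. They are those of Theorem 3.14 of Ref. [14] in the case of convex models.

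**Assumption 1.** *$A$ has rank $m$, $x^0\in\mathcal P^0$, and $\{x\in\mathcal P\mid f(x)\le f(x^0)\}$ is bounded.*

**Assumption 2.** *$f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable, and is convex or concave.*

**Assumption 3.** *$AX^2A^T$ is nonsingular for all $x\in\mathcal P$.*

**Assumption 4.** *The model Hessians $Q_k$ are symmetric, and there is $M$ with $0\le d^TQ_kd\le M\|d\|^2$ for all $k$ and all $d\in\operatorname{Null}(A)$.*

The dual estimate is

$$
s(x)=R(x)\nabla f(x),\qquad R(x)=I-A^T(AX^2A^T)^{-1}AX^2 .
$$

It is continuously differentiable near $\mathcal P$, and $s(x)-\nabla f(x)\in\operatorname{Range}(A^T)$. A point $x\in\mathcal P$ with $Xs(x)=0$ and $s(x)\ge0$ satisfies the first order optimality conditions.

At $x=x^k$, let $P$ be the orthogonal projector onto $\operatorname{Null}(AX)$, so that $PX=XR(x)$. Put

$$
\gamma=Xs(x),\qquad \chi=\|\gamma\|,\qquad H=PXQ_kXP .
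$$

In terms of the scaled step $u$, the trust region subproblem is

$$
\text{minimize } q(u)=\gamma^Tu+\tfrac12u^THu\quad\text{subject to}\quad AXu=0,\ \|u\|\le\beta_k. \tag{3}
$$

Let $\omega=\chi^3/\gamma^TH\gamma\in(0,\infty]$, the distance to the minimizer of $q$ along $-\gamma$. The *Cauchy step* is $u^C=-\min\{\omega,\beta_k\}\gamma/\chi$. It satisfies

$$
-q(u^C)\ge\tfrac12\chi\min\{\beta_k,\chi/\|H\|\}. \tag{4}
$$

The following is Algorithm 1 of Ref. [14] with a different requirement on the step.

**Algorithm 1.** Choose $\beta\in(0,1)$ and set $\beta_0=\beta$. For $k=0,1,\dots$:

(a) Stop if $s(x^k)=0$. Otherwise choose $u^k$ feasible for (3) with $q(u^k)\le q(u^C)$. Set $p_k=-q(u^k)$ and $r_k=[f(x^k)-f(x^k+X_ku^k)]/p_k$.

(b) If $r_k>1/4$, the iteration is *successful* and $x^{k+1}=x^k+X_ku^k$. Otherwise $x^{k+1}=x^k$.

(c) Choose $\beta_{k+1}$ in $(\beta_k/8,\beta_k/2]$ if $r_k\le1/4$, in $[\beta_k/2,\beta_k]$ if $1/4<r_k<3/4$, and in $[\beta_k,\min\{2\beta_k,\beta\}]$ otherwise.

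We consider the following choices in (a). Let $\mathcal K_\ell=\operatorname{span}\{\gamma,H\gamma,\dots,H^{\ell-1}\gamma\}$.

- A *Lanczos step of order $\ell\ge1$* minimizes $q$ over $\{u\in\mathcal K_\ell\mid\|u\|\le\beta_k\}$.
- A *truncated CG step* follows the path of the CG iterates for $Hu=-\gamma$ from $u=0$. It stops after any positive number of iterations, or earlier on reaching the sphere $\|u\|=\beta_k$. A direction of zero curvature is followed to the sphere.
- The *dogleg step* is defined when $Q_k$ is positive definite. Let $u^N$, the *Newton step*, minimize $q$ on $\operatorname{Null}(AX)$. The dogleg step is $u^N$ if $\|u^N\|\le\beta_k$. Otherwise it is the first point of norm $\beta_k$ on the segment from $u^C$ to $u^N$.

The next two lemmas concern runs that do not stop. They correspond to Theorem 3.11 and Lemma 3.12 of Ref. [14], whose ideas go back to Refs. [11,15]. We give short proofs because our steps are more general.

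**Lemma 2.1.** *$\chi_k\to0$.*

**Proof.** The iterates, the trial points and the matrices $H$ are bounded. Suppose that $\limsup\chi_k>2\varepsilon>0$. By (4), $p_k\ge c\beta_k$ whenever $\chi_k\ge\varepsilon$. Hence the successful steps taken from such points have finite total length. Since $\|Xs(x)\|$ is uniformly continuous on the level set, $\chi_k$ can pass from above $2\varepsilon$ to below $\varepsilon$ only finitely often. Thus $\chi_k\ge\varepsilon$ for all large $k$.

Taylor's theorem now gives $r_k\ge1-C\beta_k$, so the radii are bounded away from zero. Then infinitely many iterations are successful, and each decreases $f$ by a fixed amount. This contradicts Assumption 1. □

**Lemma 2.2.** *The sequence $s(x^k)$ converges.*

**Proof.** Let $Z=\{x\in\mathcal P\mid Xs(x)=0\}$, and let $x,x'\in Z$ have the same support. Both $\nabla f(x)$ and $\nabla f(x')$ are orthogonal to $x'-x$. If $f$ is convex, it follows that $f(x')=f(x)$ and that $x'$ minimizes $f(\cdot)-\nabla f(x)^T(\cdot)$. Hence $\nabla f(x')=\nabla f(x)$. For concave $f$, apply this argument to $-f$.

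Therefore $s(x)-s(x')=A^T\lambda$ with $XA^T\lambda=0$, and Assumption 3 gives $s(x)=s(x')$. In particular, $s(Z)$ is finite.

By Lemma 2.1, all accumulation points of $x^k$ lie in $Z$. Since $(1-\beta)x^k\le x^{k+1}\le(1+\beta)x^k$, the two members of any accumulation point of $(x^k,x^{k+1})$ have the same support. So $s(x^{k+1})-s(x^k)\to0$. A bounded sequence with vanishing increments and finitely many accumulation points converges. □

## 3. Global convergence with Krylov steps

We show that a Krylov step is a positive multiple of the negative model gradient at a suitable auxiliary point. The sign argument of Ref. [14] then applies.

**Lemma 3.1.** *If $u$ is a truncated CG step or a Lanczos step, there are $\tau>0$ and $v\in\operatorname{Null}(AX)$ such that*

$$
u=-\tau(\gamma+Hv),\qquad v^THv\le-2q(u).
$$

**Proof.** Let $u$ be a truncated CG step, and let $u_0=0,\dots,u_j$ be the CG iterates that precede it. Each CG direction is the current negative model gradient plus a nonnegative multiple of the previous direction. Hence $u=-\sum_ia_i(\gamma+Hu_i)$ with $a_i\ge0$. Take $\tau=\sum_ia_i$ and $v=\sum_ia_iu_i/\tau$. Since $u_i^THu_i=-2q(u_i)\le-2q(u)$, the bound follows by convexity.

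Now let $u$ be a Lanczos step. We may assume $\dim\mathcal K_\ell=\ell$. Let $T$ be the compression of $H$ to $\mathcal K_\ell$. Then $(T+\mu I)u=-\gamma$ for some $\mu\ge0$, and $T^j\gamma=H^j\gamma$ for $j<\ell$. So $\gamma$ is a cyclic vector for $T$. The eigenvalues $\theta_1,\dots,\theta_\ell\ge0$ of $T$ are therefore distinct, and the coordinates $\xi_j$ of $\gamma$ in an orthonormal eigenbasis are nonzero. This forces $\theta_j+\mu>0$.

Let $\phi$ be the polynomial of degree less than $\ell$ that interpolates $1/(\lambda+\mu)$ at the $\theta_j$. Then $u=-\phi(H)\gamma$. With $\pi_j=\theta_j/(\theta_j+\mu)$, Newton's interpolation formula gives

$$
\tau:=\phi(0)=\sum_{j=1}^{\ell}\frac1{\theta_j+\mu}\prod_{i<j}\pi_i>0
$$

for every ordering of the nodes. Let $S_j\ge0$ be the corresponding sum with the node $\theta_j$ omitted. Placing $\theta_j$ first gives $\tau-\phi(\theta_j)=\pi_jS_j$. Placing it last gives $S_j\le\tau$.

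Write $\phi(\lambda)=\tau(1+\lambda\psi(\lambda))$ and $v=\psi(H)\gamma$. The last two relations show that $|\psi(\theta_j)|\le1/(\theta_j+\mu)$ when $\theta_j>0$. Consequently

$$
v^THv=\sum_j\theta_j\psi(\theta_j)^2\xi_j^2\le u^THu\le u^THu+2\mu\|u\|^2=-2q(u).\qquad\square
$$

**Theorem 3.2.** *Let Assumptions 1–4 hold, and let every step of Algorithm 1 be a truncated CG step or a Lanczos step. The type and order may vary with $k$. Then the algorithm stops at a point satisfying the first order optimality conditions of (2), or every accumulation point satisfies them.*

**Proof.** The first case is clear. Otherwise let $\bar x$ be an accumulation point. By Lemmas 2.1 and 2.2, $s(x^k)\to\bar s=s(\bar x)$ and $\bar X\bar s=0$. Lemma 3.1 and the identity $PX=XR(x)$ give

$$
u^k=-\tau_kX_k\left[s(x^k)+R(x^k)Q_kd^k\right],\qquad Ad^k=0,\qquad (d^k)^TQ_kd^k\le2p_k .
$$

By Assumption 4, the projection of $Q_kd^k$ onto $\operatorname{Null}(A)$ has norm at most $\sqrt{2Mp_k}$. The matrices $R(x^k)$ are bounded and annihilate $\operatorname{Range}(A^T)$. Along successful iterations $p_k\to0$, so the bracket tends to $\bar s$.

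If $\bar s_i<0$, the positive sequence $x_i^k$ is therefore eventually nondecreasing. This contradicts $\bar x_i=0$. Hence $\bar s\ge0$. □

## 4. Failure of the dogleg step

In this section and the next, $f$ is quadratic with positive definite Hessian $Q$, and $Q_k=Q$. Then $r_k=1$ and $\beta_k=\beta$ for all $k$. The Newton step is $X^{-1}(x^N-x)$, where the *Newton point* $x^N$ minimizes $f$ on $\{x\mid Ax=b\}$.

We call $\bar x\in\mathcal P$ a *trap* if it is not a vertex and, after renumbering, the indices split as $\{1\}\cup J\cup B$ so that $\bar s=s(\bar x)$ satisfies

$$
\bar x_B>0,\ \ \bar s_B=0;\qquad \bar x_J=0,\ \ \bar s_J>0;\qquad \bar x_1=0,\ \ \bar s_1<0,\ \ x_1^N<0. \tag{5}
$$

A trap is not optimal, because multipliers are unique under Assumption 3. Also $J\ne\emptyset$, because $\bar s^Tx^N=\nabla f(\bar x)^T(x^N-\bar x)<0$ while $\bar s_1x_1^N>0$.

Traps arise in a simple way. Suppose that the solution $x^*$ has $x_1^N<0<x_1^*$, and that $\bar x$ minimizes $f$ on $\{x\in\mathcal P\mid x_1=0\}$. Then $\bar X\bar s=0$, $\bar s_i\ge0$ for $i\neq1$, and $\bar s_1<0$. So $\bar x$ is a trap unless it is a vertex or has a zero coordinate with a zero multiplier.

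### 4.1. One iteration near a trap

Fix a trap $\bar x$. The matrix $A_B$ has full row rank by Assumption 3, and $\operatorname{Null}(A_B)\ne\{0\}$. Let $\Pi$ be the orthogonal projector onto this null space. Define

$$
y=\|x_J\|,\qquad \zeta=\|\Pi\nabla f(x)_B\|,\qquad \rho=\frac{x_1}{\min_{i\in J}\bar s_ix_i},
$$

$$
U_\varepsilon=\{x\in\mathcal P^0\mid f(x)<f(\bar x)+\varepsilon^2,\ \ \rho<\varepsilon,\ \ y^2<\sqrt\varepsilon\,\zeta\}.
$$

We take $\varepsilon$ sufficiently small. Constants depend only on the problem, $\bar x$ and $\beta$. The symbol $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly on $U_\varepsilon$.

**Lemma 4.1.** *Let $x\in U_\varepsilon$ and $h=X^2s(x)$. Then*

$$
\|x-\bar x\|=O(\varepsilon),\qquad \|h_B-\Pi h_B\|=O(y^2),\qquad \|h\|\asymp\|\Pi h_B\|\asymp\zeta,
$$

$$
\chi\asymp y+\zeta=O(\varepsilon),\qquad \omega\asymp\chi^3/\zeta^2 .
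$$

*Every run that stays in $U_\varepsilon$ converges to $\bar x$.*

**Proof.** We have

$$
f(x)-f(\bar x)=\bar s_1x_1+\bar s_J^Tx_J+\tfrac12(x-\bar x)^TQ(x-\bar x).
$$

The linear part is nonnegative since $\rho<\varepsilon$. Hence $\|x-\bar x\|=O(\varepsilon)$, and $s=s(x)$ equals $\bar s+O(\varepsilon)$. Since $Ah=0$, we get $A_Bh_B=O(y^2)$, which is the second estimate.

Next, $\zeta=\|\Pi s_B\|\le\|s_B\|$, and

$$
c\|s_B\|^2\le s_B^Th_B=(\Pi s_B)^Th_B+s_B^T(h_B-\Pi h_B)\le C\|s_B\|(\zeta+y^2).
$$

As $y^2<\sqrt\varepsilon\zeta$, this gives $\|s_B\|\asymp\zeta$. The other estimates follow from $\gamma=Xs$ and $\gamma^TH\gamma=h^TQh$.

Along a run in $U_\varepsilon$, Lemma 2.1 shows that $x_1$, $y$ and $\zeta$ tend to zero. Every accumulation point thus minimizes $f$ on $\{x\mid Ax=b,\ x_1=0,\ x_J=0\}$, and so equals $\bar x$. □

**Lemma 4.2.** *Let $x\in U_\varepsilon$, let $u$ be the dogleg step, and put $a=\min\{\omega,\beta\}$.*

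(a) *We have $u_i=-a\gamma_i/\chi+O(\varepsilon)$ for $i\ne1$, and $u_1=-\sqrt{\beta^2-a^2}+o(1)$.*

(b) *If $\rho^+<\varepsilon$, then $x^+\in U_\varepsilon$ and $\min\{\omega,\omega^+\}=O(\varepsilon)$.*

**Proof.** Since $x_1^N<0$, the Newton step is infeasible for (3), so $\|u\|=\beta$. Write

$$
x^C=x-(a/\chi)h,\qquad x^+=(1-t)x^C+tx^N,
$$

where $t\ge0$, and $t=0$ if $\omega\ge\beta$. From $x_1^+>0$ we obtain $t|x_1^N|\le x_1^C\le2x_1$. Thus $t=O(x_1)$.

For $i\ne1$ we have $x_1/x_i=O(\varepsilon)$, which proves the first formula in (a). Also $\gamma_1/\chi=O(\varepsilon)$, and moving towards $x^N$ decreases the first coordinate. Hence $u_1\le C\varepsilon$ and $u_1^2=\beta^2-a^2+O(\varepsilon)$. This proves (a).

For (b), put $s^C=s(x)+Q(x^C-x)$. Since $a^2\le\omega$, Lemma 4.1 gives $\|x^C-x\|^2=O(\chi)$, so $s^C=\bar s+O(\sqrt\varepsilon)$. The gradient is affine and $\Pi\nabla f(x^N)_B=0$, so

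$$
\zeta^+=(1-t)\|\Pi s_B^C\|. \tag{6}
$$

Suppose first that $\omega<\beta$. Then $x^C$ minimizes $f$ along the direction $h$, so $h^Ts^C=0$. That is,

$$
-h_B^Ts_B^C=\sum_{i\notin B}x_i^2s_i(x)s_i^C\asymp y^2. \tag{7}
$$

The left side equals $-h_B^T\Pi s_B^C+O(\sqrt\varepsilon\,y^2)$. By (6), $\zeta\zeta^+\ge cy^2$.

Suppose next that $\omega\ge\beta$. Then $\zeta=O(\chi^{3/2})$, so $\chi\asymp y$. Positive definiteness of $Q$ gives

$$
\|\Pi(Qh)_B\|\ge c\|\Pi h_B\|-Cy^2\ge c\zeta .
$$

Hence $\zeta^+\ge c\zeta/y-\zeta$. This is at least $y$, because $y=O(\varepsilon)$ and $\zeta/y>y/\sqrt\varepsilon$.

In both cases $y^+\le2y$, and therefore $(y^+)^2/\zeta^+=O(\varepsilon)$. Since $f(x^+)\le f(x)$, the condition $\rho^+<\varepsilon$ implies $x^+\in U_\varepsilon$. In both cases we also have $\zeta\ge cy$ or $\zeta^+\ge cy^+$. By Lemma 4.1, the corresponding value $\omega$ or $\omega^+$ is $O(\varepsilon)$. □

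### 4.2. Convergence to the trap

By Lemma 4.2, two consecutive steps multiply $x_1$ by at most $1-\beta+o(1)$, and only one of them can change $x_J$ appreciably. If $|J|\ge2$, the variables in $J$ must share the radius of that step, so they cannot keep up with $x_1$.

**Theorem 4.3.** *Let $f$ be a strictly convex quadratic, let Assumptions 1 and 3 hold, and let $\bar x$ be a trap with $|J|\ge2$. For every $\beta\in(0,1)$ there is a nonempty relatively open set $V\subseteq\mathcal P^0$ such that Algorithm 1, with exact Hessians and dogleg steps, converges to the nonoptimal point $\bar x$ from every $x^0\in V$.*

**Proof.** Put

$$
\kappa=\min\{2(1-\beta),\,1-0.9\beta\}\in(1-\beta,1),\qquad V=\{x\in U_\varepsilon\mid\rho<\kappa\varepsilon/2\}.
$$

The set $V$ is relatively open. To find a point in it, first move $\bar x_B$ slightly along $\operatorname{Null}(A_B)$. This makes $\zeta>0$ and keeps $f<f(\bar x)+\varepsilon^2$. Then give $x_J$ sufficiently small positive values and $x_1$ a still smaller one. Since $A_B$ has full row rank, a correspondingly small change in $x_B$ restores $Ax=b$.

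Let $x\in U_\varepsilon$, $\nu=\min_{j\in J}\bar s_jx_j$ and $i\in J$. If $\bar s_ix_i\ge2\nu$, then $\bar s_ix_i^+\ge2(1-\beta)\nu$. Otherwise any other index $j\in J$ has $\bar s_jx_j>\bar s_ix_i/2$. Such an index exists, so

$$
\gamma_i/\chi\le2/\sqrt5+o(1).
$$

Since $2/\sqrt5<0.9$, Lemma 4.2(a) gives $\bar s_ix_i^+\ge(1-0.9\beta)\nu$. Thus $\nu^+\ge\kappa\nu$.

Together with Lemma 4.2(a), this shows that always

$$
\rho^+\le(\kappa^{-1}+o(1))\rho .
$$

If $\omega=O(\varepsilon)$, the same lemma gives the better bound $\rho^+\le(1-\beta+o(1))\rho$.

Now let $x^k\in V$. By Lemma 4.2(b), $x^{k+1}\in U_\varepsilon$, and the better bound applies at $x^k$ or at $x^{k+1}$. Hence

$$
\rho_{k+2}\le\left(\frac{1-\beta}{\kappa}+o(1)\right)\rho_k\le\rho_k,
$$

and $x^{k+2}\in V$. A run starting in $V$ therefore stays in $U_\varepsilon$. It converges to $\bar x$ by Lemma 4.1. □

In problem (1),

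$$
x^N=(-1,-1,-1,1),\qquad \bar x=(0,0,0,1),\qquad \bar s=(-1,2,2,0),
$$

so Theorem 4.3 applies with $J=\{2,3\}$. The minimizer of $f$ on the $x_4$-axis depends continuously on the coefficients of $f$, and the inequalities in (5) are strict. Hence the theorem also applies to all sufficiently close quadratic objectives.

A random starting point does not remove the difficulty.

**Corollary 4.4.** *For every $\beta\in(0,1)$ and $\vartheta<1$, some positive diagonal rescaling of (1) has the following property. The starting points in $(0,1)^4$ from which the dogleg version converges to a nonoptimal point have volume greater than $\vartheta$.*

**Proof.** A positive diagonal change of variables leaves $\gamma$, $H$ and the scaled step unchanged. We may therefore consider (1) with $x^0=(\delta^2\xi_1,\delta\xi_2,\delta\xi_3,\xi_4)$, where $\xi\in(0,1)^4$. Fix $\xi$ such that $\xi_4$ is not an integer power of $1+\beta$, and let $\delta\to0$. Constants in this proof may depend on $\xi$.

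During any fixed number of steps, $x_1\asymp\delta^2$ and $x_2,x_3\asymp\delta$. If $x_4$ tends to some $z\in(0,1)$, then $\omega\to(1-z)/z$. If this limit exceeds $\beta$, then $x_4^+\to(1+\beta)z$. So there is a fixed $k$ for which $x_4^k\to z$ with $0<(1-z)/z<\beta$.

At that iteration $h^Ts^C=0$ and $t=O(\delta^2)$, which give $|x_4^{k+1}-1|\asymp\delta^2$. At the next iteration $\chi\asymp\delta$ and $\|h\|\asymp\delta^2$, so $\omega>\beta$. The step multiplies $x_4-1$ by $1-\beta x_4^2/\chi$, and hence $|x_4^{k+2}-1|\asymp\delta$. It follows that $x^{k+2}\in V$ for all small $\delta$.

This holds for almost every $\xi$, and Fatou's lemma completes the proof. □

### 4.3. The smallest dimension

When $|J|=1$ the preceding comparison of rates is a tie. A failing run can still be found by a connectedness argument.

**Theorem 4.5.** *Let $\beta\in(0,1)$. Apply Algorithm 1, with exact Hessians and dogleg steps, to a strictly convex quadratic program satisfying Assumptions 1 and 3.*

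(a) *If $n-m\le2$, every run stops at the solution or converges to it.*

(b) *For the problem*

$$
\min_{x\ge0}\ \tfrac12\left[(x_1-2x_2-1)^2+(x_2+1)^2+(x_3-1)^2\right],
$$

*whose solution is $(1,0,1)$, some run converges to $(0,0,1)$.*

**Proof.** (a) Consider a run that does not stop, and let $\bar s=\lim s(x^k)$. The gradients at any two accumulation points differ by an element of $\operatorname{Range}(A^T)$. By strict convexity the points coincide. So $x^k\to\bar x$, with $\bar X\bar s=0$.

Suppose that $\bar s_i<0$. For large $k$ the Cauchy step increases $x_i$. If $x_i^N>0$, the dogleg step eventually does so too, which contradicts $x_i^k\to0$. Thus $x_i^N\le0$ whenever $\bar s_i<0$. Since $\bar s^Tx^N=\nabla f(\bar x)^T(x^N-\bar x)<0$, some index $j$ has $\bar s_j>0$.

By Assumption 3 and $n-m\le2$, the only zero coordinates of $\bar x$ are $i$ and $j$, and the other columns of $A$ form a nonsingular matrix. As $h=X^2s(x)$ lies in $\operatorname{Null}(A)$, we get $\|h\|=O(x_i^2+x_j^2)=O(\chi^2)$. Hence $\omega\ge c/\chi\to\infty$. The dogleg step is then eventually the Cauchy step, which increases $x_i$. This is again a contradiction, so $\bar s\ge0$.

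(b) The point $(0,0,1)$ is a trap, with $\bar s=(-1,3,0)$ and $x^N=(-1,-1,1)$. Here $y=x_2$ and $\zeta=|x_3-1|$. On $U_\varepsilon$, relations (6), (7) and the definition of $\omega$ give

$$
\zeta\zeta^+=(9+o(1))y^2\ \text{ if }\omega<\beta,\qquad
\omega=(27+o(1))\frac{y^3}{\zeta^2}\ \text{ if }\zeta=O(y^{3/2}). \tag{8}
$$

If $\omega\le\beta/2$, Lemma 4.2(a) gives $u_1\le-\sqrt3\beta/2+o(1)$ and $u_2\ge-\beta/2-o(1)$. Then $\rho^+\le\rho$ and $x^+\in U_\varepsilon$. By Lemma 4.1, it suffices to find a run that starts in $U_\varepsilon$ and has $\omega_k\le\beta/2$ for all $k$.

We first show that

$$
x^l\in U_\varepsilon,\ \ \omega_l=\beta/2\quad\Longrightarrow\quad\omega_{l+1}<\beta/2<\omega_{l+2}. \tag{9}
$$

Lemma 4.1 gives $\zeta_l=O(y_l^{3/2})$, and Lemma 4.2 gives

$$
\omega_{l+1}=O(\varepsilon),\qquad y_{l+1}/y_l=1-\beta/2+o(1),\qquad y_{l+2}/y_{l+1}=1+o(1).
$$

Using the first part of (8) twice, we find $\zeta_{l+2}/\zeta_l=(1-\beta/2)^2+o(1)$. The second part then gives $\omega_{l+2}/\omega_l=(1-\beta/2)^{-1}+o(1)>1$. This proves (9).

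Fix $\varepsilon$, and for small $\delta$ consider the starting points

$$
(\delta^2,\delta,1+\tau)\in U_\varepsilon,\qquad \delta^{7/4}\le\tau\le\delta^{1/4}.
$$

Suppose that each has a first index $k(\tau)$ with $\omega_{k(\tau)}>\beta/2$. At the left endpoint, $\omega_0\asymp\delta^{-1/2}$, so $k(\tau)=0$. At the right endpoint, $\omega_0\asymp\delta^{1/4}$ and $\zeta_1\asymp\delta^{7/4}$, so $k(\tau)=1$.

The dogleg map is continuous near every point of $U_\varepsilon$ with $\omega<\beta$. Given $\tau$, let $l$ be the first index with $\omega_l\ge\beta/2$. If this inequality is strict, then $k(\tau')=l$ for all $\tau'$ near $\tau$. Otherwise (9) shows that $k(\tau')\in\{l,l+2\}$ for all such $\tau'$. The parity of $k(\tau)$ is therefore locally constant on the interval. This contradicts its values at the endpoints. □

## 5. Additional results for a class of subspace steps

One might try to repair the dogleg step by minimizing over the whole plane that contains it, or over a larger subspace. We show that no fixed number of Krylov vectors makes the Newton direction safe.

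Fix $\ell\ge1$, and let $u^L$ be the Lanczos step of order $\ell$. A feasible step $u$ is an *enriched step of order $\ell$* if

$$
u\in\mathcal K_\ell+\operatorname{span}\{u^N\},\qquad q(u)\le q(u^L),\qquad \|u\|=\beta\ \text{ unless }u=u^N. \tag{10}
$$

The minimizer of $q$ over the feasible part of $\mathcal K_\ell+\operatorname{span}\{u^N\}$ is such a step. The dogleg, double dogleg and two-dimensional subspace steps are all enriched steps of order $1$.

Let $m=0$, $J=\{2,\dots,37\}$ and $x=(x_1,x_J,z)$ with $z\in\mathbb R^\ell$. Define

$$
f(x)=\tfrac12\Big(x_1-1-\sum_{j\in J}x_j\Big)^2+\tfrac12\sum_{j\in J}(x_j+1)^2+\tfrac12\sum_{i=1}^\ell i\,(z_i-1)^2 . \tag{11}
$$

With $e$ the vector of ones, the solution is $x^*=(1,0,e)$. The point $\bar x=(0,0,e)$ is a trap, with $x_1^N=-35$ and $f(\bar x)=f(x^*)+1/2$.

We work in $\mathcal N=\{x>0\mid\|x-\bar x\|_\infty<1/(10\ell)\}$. Write $\gamma=(\gamma_1,w,g)$, so that $g_i=iz_i(z_i-1)$, and put $\eta=\|w\|$. The matrix $H$ is block diagonal, and its $z$-block is diagonal with entries $\lambda_i=iz_i^2$. On $\mathcal N$ we have $w_j\asymp x_j$ and $|\lambda_i-i|<1/4$.

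Every polynomial $\phi$ of degree less than $\ell$ satisfies

$$
\phi(0)=\sum_ic_i\phi(\lambda_i),\qquad c_i=\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i},
$$

and $|c_i|\asymp1$. On $\mathbb R^\ell$ we use the inner product $\langle v,v'\rangle=\sum_iv_iv_i'/\lambda_i$, with norm $\|\cdot\|_*$. When all $g_i$ are nonzero, put

$$
v_i^*=-\frac{c_i\eta^2}{g_i},\qquad
\Omega=\frac{\|v^*\|_*^2}{\eta}=\eta^3\sum_i\frac{c_i^2}{\lambda_ig_i^2},\qquad
a=\min\{\Omega,\beta\},\qquad \sigma=\frac a\Omega .
$$

The quantity $\Omega$ plays the role that $\omega$ played in Section 4.

Let $\operatorname{spr}(v)=\max_i|v_i|/\min_i|v_i|$. We call $x\in\mathcal N$ *$K$-regular* if

$$
x_1\le K\eta^4,\qquad \operatorname{spr}(w)\le K,\qquad \operatorname{spr}(g)\le K,\qquad \eta^{3/2}/K\le\|g\|\le K\eta^{1/2}.
$$

In this section, constants depend only on $K$, $\ell$ and $\beta$, and $o(1)$ refers to $\eta\to0$.

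**Lemma 5.1.** *Let $x$ be $K$-regular with $\eta$ sufficiently small. Every enriched step of order $\ell$ satisfies $\|x^+-\bar x\|=O(\sqrt\eta)$ and*

$$
g_i^+=-\frac{\sigma c_i\eta^2}{g_i}\big(1+O(\sqrt\eta)\big),\qquad
w_j^+=w_j\Big(1-\frac{aw_j}\eta\Big)\big(1+O(\sqrt\eta)\big),
$$

$$
x_1^+=x_1\big(1-\sqrt{\beta^2-a^2}+o(1)\big).
$$

**Proof.** Regularity gives

$$
\|x-\bar x\|=O(\sqrt\eta),\qquad c\eta^{3/2}\le\|v^*\|_*\le C\eta^{1/2}.
$$

Hence $\Omega=O(1)$ and $\sigma\ge c$. Also $x_j\asymp\eta$ for $j\in J$, and the block of $H$ indexed by $\{1\}\cup J$ is $O(\eta^2)$.

*Coordinates on the subspace.* Write $u=-\phi(H)\gamma+tu^N$ with $\deg\phi<\ell$. Let $u_z$ be the $z$-part of $u$, and set $v_i=g_i+\lambda_i(u_z)_i$. Since $(u_z^N)_i=-g_i/\lambda_i$,

$$
\phi(\lambda_i)=\frac{1-t-v_i/g_i}{\lambda_i},\qquad
\phi(0)=(1-t)\alpha+\frac{\langle v,v^*\rangle}{\eta^2},\qquad\text{where }\alpha=\sum_i\frac{c_i}{\lambda_i}.
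$$

Each pair $(v,t)$ thus determines a vector of the subspace. With $\Gamma=1+\|v\|/\|g\|$, the coefficients of $\phi$ are $O(\Gamma+|t|)$. The first coordinate of each $H^j\gamma$ contains the factor $x_1$, so

$$
u_1=-t(35+x_1)/x_1+O\big(x_1(\Gamma+|t|)\big). \tag{12}
$$

A feasible step has $v=O(1)$, hence $\Gamma=O(\eta^{-3/2})$. Then (12) gives $t=O(x_1)=O(\eta^4)$.

*Expansion of the model.* For any pair with $v=O(1)$ and $t=O(x_1)$,

$$
u_J=-\Big(\alpha+\frac{\langle v,v^*\rangle}{\eta^2}\Big)w+O(\Gamma\eta^3)
=-\frac{\langle v,v^*\rangle}{\eta}\,\frac w\eta+O(\eta). \tag{13}
$$

The first expression shows that $\|u_J\|=O(\Gamma\eta)$. The $z$-variables contribute exactly $\frac12(\|v\|_*^2-\|g\|_*^2)$ to $q(u)$. The other variables contribute $w^Tu_J+O(\Gamma^2\eta^4)$. Moreover,

$$
\Gamma^2\eta^4=O(\eta^4+\eta\|v\|_*^2),\qquad \eta^4=O(\eta\|v^*\|_*^2).
$$

Substituting the first expression in (13), we obtain

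$$
q(u)=q_0+\tfrac12\|v-v^*\|_*^2+O\big(\eta\|v^*\|_*^2+\eta\|v\|_*^2\big), \tag{14}
$$

where $q_0$ depends only on $x$.

*Location of the step.* Consider the vector of $\mathcal K_\ell$ determined by $(\sigma_0v^*,0)$, where $\sigma_0=\min\{1,(\beta-C_1\eta)/\Omega\}$. By (13), its $J$-part has norm at most $\beta-C_1\eta+O(\eta)$. Its remaining coordinates have squared norm $O(\eta)$. It is therefore feasible for a sufficiently large constant $C_1$. Also $\sigma_0=\sigma+O(\eta)$.

By (10), the enriched step has model value no larger than this vector. Relation (14) first gives $\|v\|_*=O(\|v^*\|_*)$, and then

$$
\|v-v^*\|_*^2\le\big((1-\sigma)^2+C\eta\big)\|v^*\|_*^2 .
$$

Now use the identity

$$
\|v-\sigma v^*\|_*^2=\|v-v^*\|_*^2-(1-\sigma)^2\|v^*\|_*^2+2(1-\sigma)\langle v-\sigma v^*,v^*\rangle .
$$

The last term vanishes if $\Omega\le\beta$. If $\Omega>\beta$, then $\sigma\|v^*\|_*^2=\beta\eta$, while feasibility and (13) give $\langle v,v^*\rangle\le\beta\eta+C\eta^2$. In that case the last term is at most $C\eta\|v^*\|_*^2$. In both cases,

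$$
\|v-\sigma v^*\|_*=O(\sqrt\eta\,\|v^*\|_*).
$$

It follows that $u_z=O(\sqrt\eta)$ and $u_J=-aw/\eta+O(\sqrt\eta)$. In particular, $\|x^+-\bar x\|=O(\sqrt\eta)$. The coordinates of $v^*$ have comparable sizes and $g_i^+=(1+(u_z)_i)v_i$, which proves the formula for $g^+$. The formula for $w^+$ follows because $\partial f/\partial x_j=2+O(\eta)$ at both $x$ and $x^+$.

*The first coordinate.* The Newton step is infeasible, so $\|u\|=\beta$ and $u_1^2=\beta^2-a^2+o(1)$. It remains to show that $u_1\le o(1)$. For $t\ge0$, this follows from (12).

If $t<0$, put $u'=u+|t|u^N\in\mathcal K_\ell$. The points $x$, $x+Xu$ and $x+Xu'$ all equal $\bar x+o(1)$, and $\nabla f(\bar x)^T(x^N-\bar x)<0$. Hence $q(u')<q(u)\le q(u^L)$, so $\|u'\|>\beta$. But $u_1'=o(1)$, and the other coordinates of $u'-u$ are $O(\eta^3)$. Thus

$$
\beta^2<\|u'\|^2=\beta^2-u_1^2+o(1),
$$

and $u_1=o(1)$. □

**Theorem 5.2.** *Let $\ell\ge1$ and $\beta\in(0,1)$, and apply Algorithm 1 with exact Hessians to minimize (11) over $\mathbb R_+^{\ell+37}$. There is a nonempty open set of starting points from which every run using enriched steps of order $\ell$ converges R-linearly to the nonoptimal point $\bar x$. With Lanczos steps of order $\ell$, every run stops at $x^*$ or converges to it.*

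**Proof.** The last statement follows from Theorem 3.2. For the first, consider $x\in\mathcal N$ with $\eta$ small and

$$
x_1\le\eta^4,\qquad \beta/2\le\Omega\le3\beta/2,\qquad \operatorname{spr}(w)\le6/5,\qquad \operatorname{spr}(g)\le3. \tag{15}
$$

Then $|g_i|\asymp\eta^{3/2}$, so Lemma 5.1 applies with $K$ depending only on $\ell$ and $\beta$. Since $|J|=36$, we have $1/8\le w_j/\eta\le1/5$. As $a\in[\beta/2,\beta]$, the ratio $F=\eta^+/\eta$ satisfies

$$
1-\beta/5-o(1)\le F\le1-\beta/16+o(1). \tag{16}
$$

On $(0,\eta/5]$, the map $\xi\mapsto\xi(1-a\xi/\eta)$ is increasing and its ratio to $\xi$ is decreasing. Hence $\operatorname{spr}(w^+)\le(1+O(\sqrt\eta))\operatorname{spr}(w)$.

The lemma also gives $|g_i^+|\asymp\sqrt\eta$ and $x_1^+\le(1+o(1))x_1$. Thus $x^+$ is regular, with a constant depending only on $\ell$ and $\beta$, and $\Omega^+=O(\eta^2)$. We apply the lemma again, now with $\sigma^+=1$. The numbers $c_i$ and $\lambda_i$ change by factors $1+O(\sqrt\eta)$ in each step. After the two steps,

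$$
\eta^{++}=F\eta\,\big(1+O(\sqrt\eta)\big),\qquad
g_i^{++}=\frac{F^2}{\sigma}\,g_i\,\big(1+O(\sqrt\eta)\big),\qquad
x_1^{++}\le(1-\beta+o(1))x_1 .
$$

We check the conditions (15) at $x^{++}$, which lies in $\mathcal N$ by the lemma.

- The first is preserved, by (16) and the inequality $(1-\beta/5)^4>1-\beta$.
- For the second, the formulas above give $\Omega^{++}=(1+o(1))\,a^2/(\Omega F)$. Here $a^2/\Omega\in[\beta/2,\beta]$, so (16) places $\Omega^{++}$ in $(\beta/2,3\beta/2)$.
- Each of $\operatorname{spr}(w)$ and $\operatorname{spr}(g)$ grows by a factor at most $1+C\sqrt\eta$.

Finally, $\eta^{++}\le(1-\beta/17)\eta$.

Choose $\bar\eta$ so small that all these estimates hold for $\eta<\bar\eta$ and

$$
\prod_{k\ge0}\Big(1+C\sqrt{\bar\eta}\,(1-\beta/17)^{k/2}\Big)<1.05 .
$$

Take as starting points those $x\in\mathcal N$ with

$$
\eta<\bar\eta,\qquad x_1<\eta^4,\qquad \beta/2<\Omega<3\beta/2,\qquad \operatorname{spr}(w)<1.1,\qquad \operatorname{spr}(g)<2 .
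$$

This set is open. It is nonempty: for small $\delta$, take $x_1=\delta^5$ and $x_j=\delta$ for $j\in J$, and choose $z$ near $e$ with equal positive $g_i$ so that $\Omega=\beta$.

By induction, (15) holds at every even iteration, and $\eta_k$ tends to zero geometrically. Since $\|x^k-\bar x\|=O(\sqrt{\eta_k})$, the run converges R-linearly to $\bar x$. □
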